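# Coming to Rest Under Attack: The Exact Robustness Threshold for Anonymous Deterministic Self-Stabilizing Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered ternary control is designed so that agents stop moving and transmitting once they nearly agree. We ask which directed networks can keep this property when up to $F\ge1$ agents are adversarial. We consider deterministic protocols for anonymous agents that must reach approximate consensus and come to rest from arbitrary states, under arbitrary finite delays. A single such protocol for all $(r,s)$-robust graphs exists if and only if $r\ge 2F+1$ and $r+s\ge 3F+2$. For $r$-robust graphs the threshold is therefore $3F+1$, although $2F+1$ suffices when the agents need not stop. The impossibility allows unlimited memory and message size. The threshold is attained by a ternary rule with hysteresis, whose error for $n$ agents and resolution $\varepsilon$ is at most $n\varepsilon$, whatever the delays.

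## I. INTRODUCTION

Agents in wireless and robotic networks spend energy whenever they move or transmit. An attacker who cannot break their agreement may still drain their batteries by keeping them active. It is thus desirable that a resilient coordination protocol also bring the agents to rest.

A standard tool for resilient consensus is the family of mean subsequence reduced (MSR) algorithms, in which each agent discards the most extreme values that it receives. Their convergence is governed by graph robustness and related conditions [1], [2]. Event-triggered and self-triggered versions were developed in [3]–[5].

Our starting point is the protocol of Matsume, Wang, and Ishii [5], which combines MSR with the ternary controller of De Persis and Frasca [6]. Without adversaries, that controller is deterministic, needs no coordinated start, and stops moving in finite time. With $F$ adversaries, [5] establishes approximate consensus on $(2F+1)$-robust graphs, and its simulations show the regular agents ceasing to transmit. We ask when this last behavior can be guaranteed while the other features are kept.

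We answer this question for deterministic, anonymous, self-stabilizing protocols on directed graphs with arbitrary finite delays. Such a protocol can reach consensus and rest on all $(r,s)$-robust graphs if and only if

$$
\begin{cases}
r\ge 2F+1\ \text{ and }\ r+s\ge 3F+2 & \text{for $F$ adversaries in total},\\
r\ge 3F+1 & \text{for $F$ adversaries per neighborhood}.
\end{cases}\tag{1}
$$

In the first case, the critical condition is $(2F+1,F+1)$-robustness. Sufficiency comes from a new ternary rule. Its error is at most $n\varepsilon$, whereas the bound of [5], under its weaker graph condition, is exponential in $n$ and in the delay. Necessity holds for any amount of memory. If agents at rest transmit only a function of their positions, it holds even when the network size is known, provided that this size exceeds an explicit constant.

Several earlier works are close to ours. Senejohnny et al. [4] show that under resilient ternary control an agent at each extreme stops, but their result does not cover the agents in between. The randomized quantized algorithm of [7] reaches exact agreement, and hence rest, almost surely on $(2F+1)$-robust graphs with bounded delays. That paper notes that its own algorithm fails with deterministic quantizers, while our impossibility concerns all protocols of the above kind. The finite-time protocol of [8] relies on continuous communication, and terminating algorithms such as [9] rely on properly initialized round counters. Rest from arbitrary states is known in computer science as silent stabilization [10]. Limiting how often adversaries can disturb it is called strong stabilization, which was studied for tree problems in [11]. To our knowledge, the robustness that this property requires for consensus has not been determined before.

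Section II sets up the problem. Section III presents the ternary protocol, and Section IV proves the matching impossibility and a lower bound on the error. Section V works out an example, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes. The neighbors of node $i$ are the nodes that it hears, $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, and its degree is $d_i=|\mathcal N_i|$. The incoming links of each node carry an arbitrary numbering, which we regard as part of the graph. For $\mathcal S\subseteq\mathcal V$, let $\mathcal X^r_{\mathcal S}$ consist of the nodes of $\mathcal S$ with at least $r$ neighbors outside $\mathcal S$.

**Definition 1** ([1])**.** For positive integers $r,s$, the graph is *$(r,s)$-robust* if all nonempty disjoint $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$ satisfy
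$$
\mathcal X^r_{\mathcal V_1}=\mathcal V_1,\quad\text{or}\quad \mathcal X^r_{\mathcal V_2}=\mathcal V_2,\quad\text{or}\quad |\mathcal X^r_{\mathcal V_1}|+|\mathcal X^r_{\mathcal V_2}|\ge s .
$$
An $(r,1)$-robust graph is called *$r$-robust*.

Parts (i) and (iii-a) of the next lemma are known [1], [7].

**Lemma 1**: Let $h=r+s-1$.

(i) An $(r+1,s)$-robust graph is $(r,s+1)$-robust. In particular, an $h$-robust graph is $(r,s)$-robust.

(ii) The complete bipartite graph $K_{N,N}$, with edges in both directions, is $h$-robust if $N\ge2h$.

(iii) Add to an $(r,s)$-robust graph a set $\mathcal C$ of new nodes that no old node hears. The result is $(r,s)$-robust in each of these cases:

- (a) $\mathcal C$ is a single node with at least $h$ neighbors.
- (b) $\mathcal C$ is a clique of $h$ nodes, each having $r$ *private* old neighbors, which no other node of $\mathcal C$ hears.

**Proof**: (i) Suppose that $\mathcal V_1,\mathcal V_2$ violate $(r,s+1)$-robustness. Delete from them one node of $\mathcal X^r_{\mathcal V_1}\cup\mathcal X^r_{\mathcal V_2}$, if there is one. The resulting pair violates $(r+1,s)$-robustness.

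(ii) A nonempty set $\mathcal S$ with $\mathcal X^h_{\mathcal S}=\emptyset$ contains more than half of each side. Two such sets intersect.

(iii) Suppose that $\mathcal V_1,\mathcal V_2$ violate the definition, and put $\mathcal X_k=\mathcal X^r_{\mathcal V_k}$ and $\mathcal W_k=\mathcal V_k\setminus\mathcal X_k\neq\emptyset$. If both $\mathcal W_k$ contained old nodes, the old parts of $\mathcal V_1,\mathcal V_2$ would violate the robustness of the old graph. So we may assume $\mathcal W_1\subseteq\mathcal C$. Then all old nodes of $\mathcal V_1$ lie in $\mathcal X_1$, and $|\mathcal X_1|\le s-1$.

In case (a), the new node has at most $(r-1)+(s-1)<h$ neighbors, a contradiction. In case (b), each node of $\mathcal W_1$ has a private neighbor in $\mathcal V_1$, so $|\mathcal W_1|\le|\mathcal X_1\setminus\mathcal C|$. Hence $|\mathcal V_1\cap\mathcal C|\le|\mathcal X_1|\le s-1$. A node of $\mathcal W_1$ then has at least $r$ neighbors in $\mathcal C\setminus\mathcal V_1$, again a contradiction. $\square$

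### B. Consensus protocols

**Definition 2.** A *protocol* specifies the following for each degree $d$:

1. An arbitrary set of agent states. Each state $\sigma$ has a position $x(\sigma)\in\mathbb R$ and an output $y(\sigma)$ in an arbitrary set.
2. For each $p\in\mathbb R$, a *start state* with position $p$.
3. A deterministic, time-invariant law that gives the state at time $t$ from the state at any earlier time $t'$ and the $d$ input signals on $[t',t)$.

Agents are anonymous, in that those of equal degree follow the same law. A state may contain clocks and the entire history, so both self-triggered and event-triggered protocols are covered.

The output is the value last transmitted, and a *transmission* is a change of output. As in [5], the input of agent $i$ from neighbor $j$ is
$$
\widehat y^{\,i}_j(t)=y_j(t-\tau^i_j(t)),\qquad \tau_j^i(t)\ge0 .
$$
We assume only that $t-\tau^i_j(t)$ is nondecreasing and tends to infinity. For an agent following the protocol, we set $y_j(t)=y_j(0)$ for $t<0$.

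### C. Adversarial model and consensus with rest

The agents are divided into the regular ones $\mathcal R$, which follow the protocol, and the adversaries $\mathcal A$. Fix $F\ge1$. The *$F$-total* model requires $|\mathcal A|\le F$. The *$F$-local* model requires $|\mathcal N_i\cap\mathcal A|\le F$ for all $i\in\mathcal R$.

A *malicious* adversary chooses one arbitrary output signal $y_j(t)$, $t\in\mathbb R$. A *Byzantine* adversary chooses one for each outgoing link. We prove sufficiency against Byzantine adversaries and necessity against malicious ones.

**Definition 3.** A protocol *solves $\mathcal G$ at error level $c$* if the following hold for all admissible adversaries and delays.

1. *Safety condition:* If the regular agents begin in start states, their positions stay in $[\min_{i\in\mathcal R}x_i(0),\max_{i\in\mathcal R}x_i(0)]$.
2. *Consensus condition:* From arbitrary states, $\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le c$ for all $i,j\in\mathcal R$.
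3. *Rest condition:* From arbitrary states, the position and output of every regular agent are eventually constant.

It *solves* $\mathcal G$ if this holds for some finite $c$, which may depend on $\mathcal G$.

Allowing arbitrary states is what is meant by self-stabilization. It ensures recovery after the agents have been displaced or the network has been rewired. It also rules out switching off for good after a preset time.

Our problem is to find all $(r,s)$ for which one protocol solves every $(r,s)$-robust graph.

## III. SELF-TRIGGERED PROTOCOL WITH HYSTERESIS

### A. Update rule

We keep the three variables of [5], [6]: the position $x_i$, the control $u_i\in\{-1,0,1\}$, and the clock $\theta_i$, here taken in $[0,2\varepsilon)$. Between updates,
$$
\dot x_i=u_i,\qquad \dot u_i=0,\qquad \dot\theta_i=-1 .
$$
The output of agent $i$ is its quantized destination
$$
q_i=\lceil (x_i+u_i\theta_i)/\varepsilon\rceil ,
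$$
which we call its *level*. The level is constant between updates. Start states have $u_i=\theta_i=0$. We write $\widehat q_j$ for the level that agent $i$ currently sees from neighbor $j$. At an update time, all variables denote their values before the jump.

**Algorithm 1** (executed by agent $i$ when $\theta_i=0$)

1. If at least $2F+1$ neighbors have $\widehat q_j\ge q_i+2$, set $u_i^+=1$.
2. If at most $F$ neighbors have $\widehat q_j\ge q_i+1$ and at least $F+1$ have $\widehat q_j\le q_i-1$, set $u_i^+=-1$.
3. If neither holds, set $u_i^+=0$ and $\theta_i^+=\varepsilon$.
4. If $u_i^+\ne0$, set $\theta_i^+=|(q_i+u_i^+)\varepsilon-x_i|$ and transmit the new level $q_i+u_i^+$.

Each move changes the level by one and causes one transmission. After its first move, an agent updates exactly every $\varepsilon$ time units, so there is no Zeno behavior.

The rule has hysteresis in the *number* of supporting neighbors. An agent climbs to level $k$ only if it sees $2F+1$ neighbors above $k$, and it descends from $k$ only if it sees at most $F$. The adversaries alone cannot bridge this gap.

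### B. Resilient consensus analysis

Let $K$ be the difference between the largest and smallest initial levels of the regular agents. Let $d\ge2$ be an upper bound on the degrees.

**Theorem 1**: Consider Algorithm 1 with Byzantine adversaries.

(a) On every graph, in both the $F$-total and $F$-local models, the safety and rest conditions hold. Each regular agent moves and transmits at most $4d^{K-1}$ times.

(b) For an integer $g\ge1$, let the graph be $(2F+1,F+g)$-robust in the $F$-total model, or $(3F+1,g)$-robust in the $F$-local model. Then the consensus condition holds with
$$
c=(D+1)\varepsilon\le n\varepsilon,\qquad D=\lceil (n-1)/g\rceil .
$$
If the delays are at most $\tau$, this error level holds from time $((3n+1)K+1)(\tau+2\varepsilon)$ on.

**Proof**: We treat the three conditions in turn.

*1) Safety condition.* Say that the range $[m,M]$ *holds from $t_0$* if, at all times $t\ge t_0$, it contains all regular levels and all levels received from regular agents.

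An upward move from level $\ell$ requires a regular neighbor seen at level $\ell+2$ or higher. A downward move requires one seen at level $\ell-1$ or lower. Hence, while all these levels are in $[m,M]$,
$$
\text{every move ends at a level in }[m,M-1].\tag{2}
$$
By induction over the update times, the initial range $[m,M]$ holds from time $0$. For start states, $m\varepsilon\ge\min_{\mathcal R}x_i(0)$ and $(M-1)\varepsilon<\max_{\mathcal R}x_i(0)$. So (2) gives safety.

*2) Rest condition.* Let $\nu_k$ be the largest number of moves that a regular agent makes between levels $k-1$ and $k$. Then $\nu_{M+1}=0$.

The moves of an agent between these two levels alternate in direction. At an upward move it sees at least $F+1$ *regular* neighbors above level $k$. At a downward move it sees at most $F$. So between two consecutive such moves, the set of regular neighbors that it sees above $k$ changes.

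Since $t-\tau^i_j(t)$ is nondecreasing, each regular neighbor enters or leaves this set at most $\nu_{k+1}$ times in total. Therefore
$$
\nu_k\le1+d\,\nu_{k+1}.
$$
The number of moves of an agent is thus at most
$$
\sum_{k=m+1}^M\nu_k\le\sum_{l=0}^{K-1}(K-l)d^{\,l}\le4d^{K-1}.
$$

*3) Consensus condition.* Call a nonempty set $\mathcal T\subseteq\mathcal R$ *cohesive* if each member has at most $F$ neighbors in $\mathcal R\setminus\mathcal T$. For such a set, define
$$
\mathcal Y_0=\mathcal T,\qquad \mathcal Y_j=\mathcal Y_{j-1}\cup\{i\in\mathcal R:|\mathcal N_i\cap\mathcal Y_{j-1}|\ge2F+1\}.
$$
We first show that $\mathcal Y_D=\mathcal R$. Suppose $\mathcal Y_{j-1}\ne\mathcal R$, and note that no member of $\mathcal T$ has more than $2F$ neighbors outside $\mathcal T$.

- In the $F$-total model, apply robustness to $\mathcal T$ and $\mathcal V\setminus\mathcal Y_{j-1}$. Either all or at least $F+g$ nodes of the second set have $2F+1$ neighbors in $\mathcal Y_{j-1}$.
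- In the $F$-local model, apply it to $\mathcal T$ and $\mathcal R\setminus\mathcal Y_{j-1}$. Either all or at least $g$ nodes of the second set have $3F+1$ neighbors in $\mathcal Y_{j-1}\cup\mathcal A$, and hence $2F+1$ in $\mathcal Y_{j-1}$.

In both cases, $\mathcal Y_j=\mathcal R$ or $|\mathcal Y_j|\ge|\mathcal Y_{j-1}|+g$. Thus $\mathcal Y_D=\mathcal R$.

Now suppose that a range $[m,M]$ with $M-m>D$ holds from $t_0$. Divide time into rounds as follows. Given $t_k$, choose $t'_k\ge t_k$ such that all values received from $t_k'$ on date from time $t_k$ or later. Then choose $t_{k+1}$ such that every regular agent updates in $[t'_k,t_{k+1})$. For delays at most $\tau$, rounds of length $\tau+2\varepsilon$ suffice. We show that a smaller range holds from $t_{3n+1}$.

Let $\mathcal T_k$ be the set of regular agents at level $M$ at time $t_k$. By (2), no agent enters level $M$, so these sets are nonincreasing.

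**Case 1. $\mathcal T_{3n}=\emptyset$**: Then $[m,M-1]$ holds from $t_{3n+1}$.

**Case 2. $\mathcal T_{3n}\ne\emptyset$**: Then $\mathcal T_{k^*}=\mathcal T_{k^*+1}=:\mathcal T$ for some $k^*$ with $2n\le k^*<3n$. Each member of $\mathcal T$ updates in $[t'_{k^*},t_{k^*+1})$ without descending. At that update it sees at most $F$ neighbors above $M$, and it sees all its neighbors in $\mathcal R\setminus\mathcal T$ below $M$. Hence $\mathcal T$ is cohesive. Moreover, its members are at level $M$ throughout $[t_0,t_{2n}]$.

We claim that for $0\le j\le D$ and $0\le k<2n$,
$$
q_i(t)\ge b(j,k):=\min\{M-j,\ m+k-2j\}\quad\text{for } i\in\mathcal Y_j,\ t\in[t_k,t_{2n}].\tag{3}
$$
This is clear for $k=0$ and for $i\in\mathcal T$. Assume it for some $k<2n-1$, take $i\in\mathcal Y_j\setminus\mathcal T$, and put $b=b(j,k+1)$.

During $[t_k',t_{2n}]$, agent $i$ sees $2F+1$ neighbors at levels at least $b(j-1,k)=b+1$. Its own level is at least $b(j,k)\ge b-1$. So at any update in this interval, it climbs if it is at $b-1$, and it does not descend if it is at $b$. Since it updates before $t_{k+1}$, (3) holds for $k+1$.

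For $k=2n-1\ge2D+1$, (3) shows that all regular levels exceed $m$ on $[t_{2n-1},t_{2n}]$. From $t_{2n}$ on, no older value is received. By the argument for (2), $[m+1,M]$ holds from $t_{2n}$.

Consequently, a range $[m,M]$ with $M-m\le D$ holds after at most $(3n+1)K$ rounds. One round later, all regular positions lie in $((m-1)\varepsilon,M\varepsilon]$, and they remain there. $\square$

The paired thresholds $F+1$ and $2F+1$ are familiar from Bracha's broadcast [12], and the sets $\mathcal Y_j$ follow the propagation argument of [2]. The asymmetry of Algorithm 1 matters here. Because descent needs only $F+1$ lower neighbors, we can place all adversaries on one side of the robustness test. This yields $(2F+1,F+1)$-robustness, which is weaker than $(3F+1)$-robustness.

## IV. LIMITS OF DETERMINISTIC PROTOCOLS

### A. The robustness threshold

A state is *settled* under a constant input if its position and output never change under that input. "Settled under $v$" refers to the input $v$ on all links, and a *settled state* is one that is settled under some constant input.

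**Definition 4.** A protocol is *position-based* if there is a function $\mu$ with $y(\sigma)=\mu(x(\sigma))$ for all settled states $\sigma$.

It is *prompt* if there is a nondecreasing function $\rho$ with the following property for all settled states $\sigma,\sigma'$. An agent in state $\sigma$ that receives $y(\sigma')$ on all links is settled under this input after time $\rho(|x(\sigma)-x(\sigma')|)$, at a position between $x(\sigma)$ and $x(\sigma')$, endpoints included.

Algorithm 1 has both properties. Position-based protocols may still have unlimited private memory.

**Theorem 2**: Suppose that $(r,s)$ violates (1) in the model considered, and let the adversaries be malicious.

(a) No protocol solves all $(r,s)$-robust graphs.

(b) There is $n_0=n_0(F,r,s)$ such that, for each $n\ge n_0$, no position-based protocol solves all $(r,s)$-robust graphs with exactly $n$ nodes. For $3F$-robust graphs, $n_0=31F+1$ will do.

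(c) For prompt protocols, (a) and (b) remain true if only bounded delays are admitted, with a bound unknown to the protocol. The error level may then depend on that bound.

By Lemma 1(i), condition (1) implies the hypothesis of Theorem 1(b) with $g=1$. The two theorems therefore give our main result.

**Corollary 1**: For malicious as well as Byzantine adversaries, a protocol in the sense of Definition 2 that solves all $(r,s)$-robust graphs exists if and only if (1) holds.

This is a statement about classes of graphs. It does not say that every individual graph of lower robustness is unsolvable.

### B. Networks at rest with a large spread

Let $h=r+s-1$ and $N\ge2h$. The *core* is $K_{N,N}$, with sides $\mathcal L$ and $\mathcal L'$. Unless stated otherwise, all links deliver at integer times, that is, $t-\tau^i_j(t)=\lfloor t\rfloor$. When a graph must have exactly $n$ nodes, we pad it with regular agents that hear $\mathcal L$ and are heard by nobody.

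A *source at $p$* is a degree-$N$ state with position $p$ that is settled under its own output. A *chain from $p$* is a sequence of degree-$N$ states $\sigma_0,\dots,\sigma_l$ in which $\sigma_0$ is a source at $p$ and each $\sigma_k$, $k\ge1$, is settled under $y(\sigma_{k-1})$.

The *network of the chain* consists of the core, with all agents in state $\sigma_0$, and $l$ further layers of $N$ agents. Layer $k$ is in state $\sigma_k$ and hears layer $k-1$, where layer $0$ is $\mathcal L$. This network is $(r,s)$-robust by Lemma 1, and none of its positions or outputs ever changes.

**Lemma 2**: Suppose that a protocol meets the safety and rest conditions, without adversaries, on all $(r,s)$-robust graphs. If it is position-based, it suffices that it meet them on those with exactly $n$ nodes, for one $n>2N$.

Then there is a source at every position. Moreover, for all $p,p'\in\mathbb R$ there are

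- degree-$N$ states $\alpha,\beta$, each settled under the output of the other, and
- a chain from $p$ and a chain from $p'$ whose last states have the position and output of $\alpha$.

**Proof**: Run the protocol on the core with every agent in its start state at $p$. By symmetry, the core agents always have a common state. By safety their position stays at $p$, and by rest their output becomes constant. Their state at a late integer time is a source at $p$.

Now put $\mathcal L$ in a source state $\alpha_0$ at $p$, and $\mathcal L'$ in a source state $\beta_0$ at $p'$. We choose integers $0=T_0<T_1<\cdots$ and let each link show, during $[T_k,T_{k+1})$, the output that its sender had at $T_k$. Let $\alpha_k,\beta_k$ be the states of the two sides at $T_k$. We claim that $T_{k+1}$ can be chosen so that
$$
\alpha_{k+1}\text{ is settled under }y(\beta_k),\qquad \beta_{k+1}\text{ is settled under }y(\alpha_k).\tag{4}
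$$

Suppose that (4) holds for all smaller indices. Then $\beta_k$ is the last state of a chain $\dots,\beta_{k-2},\alpha_{k-1},\beta_k$. Add to the network of this chain one agent in state $\alpha_k$ that hears the last layer. This agent receives $y(\beta_k)$ forever, so by the rest condition it settles in finite time. For a position-based protocol, we use instead a core in a source state at $x(\beta_k)$, which has the same output. The same argument applies with $\alpha$ and $\beta$ exchanged. Hence (4) holds for all sufficiently large $T_{k+1}$.

The delays so constructed are admissible, so this execution also comes to rest. Thus the positions and outputs of $\alpha_k$ and $\beta_k$ are constant for $k\ge k_0$. Take $\alpha=\alpha_{k_0+1}$ and $\beta=\beta_{k_0+1}$. By (4), each is settled under the output of the other. Finally, $\alpha_k$ ends a chain from $p$ when $k$ is even and a chain from $p'$ when $k$ is odd. $\square$

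### C. Proof of Theorem 2

*1) The probe.* A *probe* is a clique of $\kappa$ regular agents, where $\kappa=1$ if $h\le3F$ and $\kappa=h$ otherwise. One member is called the *head*. Each member has $3F$ external incoming links, with a fixed numbering, divided into groups 1, 2, and 3 of $F$ links each. Set $N=2\max\{h,F\kappa\}$.

Whenever a probe is attached to a network, one group is fed by adversaries. Each of the other two is fed by a layer of $N$ regular agents with a common output. The $2F\kappa$ links of these two groups come from distinct agents. In the $F$-total model, all members hear the same $F$ adversaries. In the $F$-local model, there are $F\kappa$ adversaries, $F$ for each member. If there are several probes, they share the adversaries. The adversaries themselves hear $\mathcal L$.

Attaching a probe preserves $(r,s)$-robustness. If $h\le3F$, this is Lemma 1(iii-a). Otherwise, the failure of (1) gives $r\le2F$ in the $F$-total model and $r\le3F$ in the $F$-local model. Each member then has $r$ private neighbors, and Lemma 1(iii-b) applies.

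From any integer time on, the evolution of a probe depends only on the states of its members and on the triple of values shown by its three groups. It does not depend on which group is adversarial.

*2) Part (a).* Suppose that a protocol solves all $(r,s)$-robust graphs. For $k=1,3$, let $\mathcal G_k$ consist of the core, the adversaries, and one probe whose group $k$ is adversarial and whose other groups are fed by $\mathcal L$. Let $c$ be an error level valid on both of these fixed graphs.

Apply Lemma 2 with $|p-p'|>4c+6$. One of the two positions, say $p$, satisfies
$$
|p-x(\alpha)|>2c+3.\tag{5}
$$
Let $\sigma_0,\dots,\sigma_l$ be the chain from $p$. Put $v=y(\sigma_0)$ and $v'=y(\sigma_l)=y(\alpha)$. The consensus condition gives two facts, each valid for every initial state of the probe.

- Under the input $(v,v,v')$, the head eventually stays within $c+1$ of $p$. This input occurs in $\mathcal G_3$ when the core is in state $\sigma_0$ and the adversaries send $v'$.
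- Under the input $(v,v',v')$, the head eventually stays within $c+1$ of $x(\alpha)$. This input occurs in $\mathcal G_1$ when $\mathcal L,\mathcal L'$ are in states $\alpha,\beta$ and the adversaries send $v$.

Now attach a probe to the network of the chain. Feed group 1 from $\mathcal L$, group 3 from the last layer, and group 2 from the adversaries.

The adversaries send $v$ until an integer time at which the head is within $c+1$ of $p$. They then send $v'$ until an integer time at which it is within $c+1$ of $x(\alpha)$, and they repeat this forever. By the two facts, every phase ends. By (5), the head moves in every phase after the first. This contradicts the rest condition.

*3) Part (b).* The chain used above may be long, so we must now avoid building its network. Put $n_0=2N+3N\kappa+F\kappa+\kappa$, which equals $31F+1$ for $(r,s)=(3F,1)$. Suppose that a position-based protocol solves all $(r,s)$-robust graphs with $n\ge n_0$ nodes, for one fixed $n$. There are finitely many such graphs, so they have a common error level $c$.

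Call a probe settled if the positions and outputs of all its members never change. For positions $a,b$, write $a\to b$ if one of the following holds:

- Some degree-$N$ state with position $b$ is settled under $\mu(a)$.
- Some probe state with its head at $b$ is settled under $(\mu(a),\mu(a),v)$ or $(v,\mu(a),\mu(a))$, for some value $v$.

Given a layer at rest at $a$, an arrow $a\to b$ lets us attach a layer at rest at $b$, with output $\mu(b)$. In the first case it consists of $N$ agents. In the second it consists of the heads of $N$ probes, to which the adversaries supply $v$. Since there is a source at every position, any rooted tree with at most three arrows can be realized in this way. The choice of $n_0$ leaves room for one further probe.

Below, the adversaries must show up to five different values on different links. Malicious adversaries can do so using delays. They broadcast all five values in turn during each block of five time units. Throughout the next block, each link shows the value wanted on it. These delays are less than $10$, and the value on a link can be switched at any multiple of five.

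The sources give $a\to a$ for all $a$. The consensus condition gives
$$
a\to b\ \Longrightarrow\ |a-b|\le c.\tag{6}
$$
We also have the following property.

**(J)** *If $a$ and $b$ occur in a rooted tree with at most three arrows, then $a\to z$ and $b\to z$ for some $z$.*

To see this, realize the tree and attach a probe. Feed its groups 1 and 3 from the layers at $a$ and $b$, and let group 2 be adversarial. By the rest condition, this probe settles from any state when group 2 is held constant. So the adversaries can alternate forever between $\mu(a)$ and $\mu(b)$, each time waiting until the probe has settled. This execution must come to rest too, with the head at some position $z$. The probe states at the ends of two successive late phases are settled under $(\mu(a),\mu(a),\mu(b))$ and $(\mu(a),\mu(b),\mu(b))$. This proves (J).

Write $a\approx b$ if some position can be reached from each of $a$ and $b$ by a path of two arrows. This relation is reflexive and symmetric. We claim that
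$$
a\approx b\ \text{ and }\ b'\to b\ \Longrightarrow\ a\approx b'.\tag{7}
$$
Indeed, some $z$ is reached from $a$ by two arrows and from $b'$ by three. Applying (J) to each of these paths gives positions $z_1,z_2$ with
$$
a\to z_1\leftarrow z\to z_2\leftarrow b' .
$$
Applying (J) to the tree $z_1\leftarrow z\to z_2$ gives $z_1\to z_3\leftarrow z_2$ for some $z_3$. Hence $a\approx b'$.

For any $p,p'$, Lemma 2 provides paths of arrows from $p$ and from $p'$ to $x(\alpha)$. Start from $x(\alpha)\approx x(\alpha)$ and move backward along both paths using (7). This yields $p\approx p'$. By (6), $|p-p'|\le4c$ for all $p,p'$, which is absurd.

*4) Part (c).* The only delays above that may be unbounded come from the lengths $T_{k+1}-T_k$ in Lemma 2. For a prompt protocol, induction shows that $x(\alpha_k)$ and $x(\beta_k)$ stay between $p$ and $p'$. We may therefore take all these lengths equal to $\lceil\rho(|p-p'|)\rceil+1$. The consensus condition was used only with delays less than $10$. $\square$

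Unrolling a cyclic network and exchanging the roles of faulty and regular agents are classical ideas, due to Angluin [13] and to Fischer, Lynch, and Merritt [14]. The additional difficulty here is that the error level may depend on the graph. The proof handles it by using the rest condition itself to produce distant states that can each be sustained in a graph of fixed size.

### D. Lower bound on the error level

Lemma 2 also shows that the error must grow with the network, however large the robustness.

**Theorem 3**: Let $h\ge1$. The following hold even without adversaries.

(a) No protocol solves all $h$-robust graphs at a common error level.

(b) If a position-based protocol with $\mu(x)=\lceil x/\varepsilon\rceil$ solves all $h$-robust graphs with $n$ nodes at error level $c$, then $c\ge(n/(4h)-3)\varepsilon$.

**Proof**: Take $(r,s)=(h,1)$ and $N=2h$. One of the chains in Lemma 2 has end positions at distance at least $|p-p'|/2$. Its network never moves, which proves (a).

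For (b), put $k=\lfloor n/(4h)-3/2\rfloor$. We may assume $k\ge1$. Take a chain that reaches distance $k\varepsilon$ from its source, and cut it at the first state $\sigma_l$ that does so. The earlier states have at most $2k+1$ different outputs.

If $y(\sigma_a)=y(\sigma_b)$ with $a<b<l$, deleting $\sigma_{a+1},\dots,\sigma_b$ leaves a chain. So we may assume $l\le2k+1$. The network of this chain has at most $2h(2k+3)\le n$ nodes. After padding, it gives $c\ge k\varepsilon$. $\square$

On $h$-robust graphs with $h\ge6F$, Theorem 1 applies with $g=h-3F$ and gives $c\le(2n/h+2)\varepsilon$. For large $n/h$, Algorithm 1 is thus optimal up to an absolute constant among the protocols in Theorem 3(b).

## V. NUMERICAL EXAMPLE

We compare Algorithm 1 with the self-triggered protocol of [5] on a network whose trajectories can be computed by hand. Let $F=1$ and $\varepsilon=1$, with no delays. The network has 41 agents:

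- A clique of seven agents is at position $0$.
- For $k=1,\dots,8$, a layer of four agents is at position $k$. The first layer hears four clique agents, and every other layer hears the preceding one.
- One adversary hears four clique agents.
- An agent $w$ at position $1.5$ hears two clique agents, one agent of the last layer, and the adversary.

By Lemma 1(iii-a), this graph is $4$-robust, so it meets (1).

### A. MSR-based ternary protocol

In [5], an agent discards up to $F$ extreme values on each side of its own position. It then forms the weighted sum of the remaining relative values, and it moves by this amount if the magnitude is at least $\varepsilon$. Take the weights $1/(d_i+1)$.

The sum is $0$ in the clique and $-3/5$ in the layers, so these agents never move. Let the adversary show $8$ at even times and $0$ at odd times. The sums computed by $w$ at positions $1.5$ and $2.5$ are
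$$
\frac{(0-1.5)+(8-1.5)}{5}=1,\qquad \frac{2(0-2.5)}{5}=-1 .
$$
Hence $w$ travels between these positions at full speed forever, and it transmits at every update. The disagreement stays bounded, but the network never rests.

### B. Protocol with hysteresis

Under Algorithm 1, layer $k$ descends one level per time unit and stops at $0$ at time $k$. Agent $w$ never climbs, since two of its four neighbors stay at level $0$. It descends twice, at the latest once the last layer has arrived. Whatever the adversary does, all regular agents stop at $0$ after $4(1+\cdots+8)+2=146$ transmissions in total.

## VI. CONCLUSION

We have determined the robustness that anonymous, deterministic, self-stabilizing protocols need in order to reach consensus and rest on directed graphs with arbitrary finite delays. It is $(2F+1,F+1)$-robustness in the $F$-total model and $(3F+1)$-robustness in the $F$-local model. A self-triggered ternary rule attains both thresholds.

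Our bound on the number of transmissions is independent of the attack and the delays, but it is exponential in the number of initial levels. We do not know whether a polynomial bound is possible. We also leave open the thresholds for undirected graphs, for agents with unique identifiers, and for protocols that are not prompt under bounded delays.
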